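# On Density Estimation with a Single-Neuron Discriminator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training fits a generative model by making it indistinguishable from the data for a class of discriminators. The simplest neural discriminator is one threshold unit, which compares the masses of halfspaces. For $\beta$-smooth densities in dimension $d$, the best known total variation rate for the resulting estimator is $n^{-\beta/(2\beta+d+1)}$, whereas the minimax rate is $n^{-\beta/(2\beta+d)}$. We show that the minimizer of the halfspace discrepancy attains the minimax rate, with no logarithmic factor. This holds in every dimension for all $\beta>1/2$, and for all $\beta>0$ if the target has bounded one-dimensional marginals. We also determine the exact cost of inexact training, and find that the earlier rate is sharp when optimization stops at the level of the sampling noise.

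## 1 Introduction

A basic question in generative modeling is how strong a discriminator must be for adversarial training to recover a distribution. The usual answer is that it should match the generator: it should contain, at least approximately, the best test between any two candidate densities (Yatracos, 1985; Bai et al., 2019). For nonparametric models this leads to discriminators whose size grows with the number $n$ of samples.

At the other extreme is a single neuron $x\mapsto \mathbf 1\{\langle a,x\rangle\le b\}$. Training against it means minimizing the largest disagreement between the model and the sample on a halfspace. This is a multivariate form of the minimum distance method of Wolfowitz (1957). Gerber et al. (2023) proved that it comes close to optimality. Every density in a Sobolev ball of order $\beta$ that matches the sample on halfspaces up to $O(n^{-1/2})$ has total variation error $O(n^{-\beta/(2\beta+d+1)})$. This is the minimax rate for dimension $d+1$. Their analysis leaves open whether the minimizer itself pays for the extra dimension.

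A better comparison inequality between halfspace discrepancy and total variation cannot close the gap, because its exponent is already sharp. We use a different property of the estimator. A smooth density can be much closer to the *sample*, in halfspace discrepancy, than the true density is. The training loss of the minimizer reflects this, and is just small enough to force optimal accuracy.

Our contributions are as follows.

- We prove that the minimizer is minimax optimal in total variation, and also in Wasserstein distance when $d\ge3$ (Theorem 1 and Corollary 1). The target may vanish on parts of the domain and may lie on the boundary of the Sobolev ball. The result also covers the energy distance.
- We show that an optimization error $\xi$ costs $\xi^{2\beta/(2\beta+d+1)}$ in the worst case, up to constants (Theorem 2).
- We construct smooth densities within $O(n^{-1/2-1/(4\beta+2d)})$ of the empirical measure on all halfspaces simultaneously (Proposition 1).

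## 2 Related work

The closest work is Gerber et al. (2023). We adopt their setting and their Fourier argument for comparing norms, which passes through the energy distance (Székely and Rizzo, 2013). They also show that their comparison exponents are essentially tight. To come within a logarithmic factor of the minimax rate, they replace halfspaces by a generalized energy distance whose exponent depends on $n$. We keep the discriminator fixed and obtain the exact rate. For the related max-sliced Wasserstein distance, the optimal comparison exponent was recently established by Niles-Weed and Shkrob (2026).

Minimax rates for adversarial estimators with rich discriminator classes appear in Singh et al. (2018), Liang (2021) and Stéphanovitch et al. (2024). Arora et al. (2017) and Zhang et al. (2018) study what small discriminators can and cannot certify.

In dimension one, it is known that a kernel estimator can be within $o(n^{-1/2})$ of the empirical distribution function (Giné and Nickl, 2009). Discrepancy levels of this size have been used to choose bandwidths (Eggermont and LaRiccia, 2001). Proposition 1 is a multivariate result of this kind that loses no logarithm and respects positivity and smoothness constraints.

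Its proof uses the duality between matching the moments of all neurons and testing against their convex hull. That hull is the variation-norm ball of Bach (2017), and Domingo-Enrich et al. (2021) use this duality for energy-based models. We control the hull with Maurey's sampling argument (Pisier, 1981) at several resolutions, as in Ball and Pajor (1990) and Siegel and Xu (2024).

## 3 Setting

**Notation.** Let $B$ be the closed unit ball of $\mathbb R^d$, $d\ge1$, and let $\mathcal F$ be the Fourier transform. We identify densities with measures and write $\mu\psi=\int\psi\,d\mu$. The samples $X_1,\dots,X_n$ are i.i.d. with law $P$ and density $f$. Their empirical measure is $P_n$, and $Z=P_n-P$. For $s\in\mathbb R$,
$$\|g\|_s^2=(2\pi)^{-d}\int(1+|\omega|^2)^s|\mathcal Fg(\omega)|^2\,d\omega .$$
Constants $c,C>0$ depend only on the fixed parameters $d,\beta,L,K,\alpha,\delta$ introduced below.

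### 3.1 Smooth densities

For $\beta>0$, the model class is
$$\mathcal G=\{\text{probability densities } g \text{ supported in } B:\ \|g\|_\beta\le L\}.$$
We assume that some member of $\mathcal G$ has norm strictly less than $L$. The proofs also apply if $\mathcal G$ is defined by an equivalent Hilbert norm, such as the homogeneous one.

**Assumption 1.** The target $f$ belongs to $\mathcal G$, and for every unit vector $a$ the density of $\langle a,X_1\rangle$ is at most $K$.

For $\beta>1/2$ the second condition follows from the first. Indeed, the trace theorem bounds the $L^2$ norm of $f$ on every hyperplane, and $f$ is supported in $B$. For smaller $\beta$ the condition holds whenever $f$ is bounded.

### 3.2 Single-neuron discrepancies

Let $H_{a,b}=\{x:\langle a,x\rangle\le b\}$ with $|a|=1$. For a signed measure $\mu$ on $B$ of total mass zero, define
$$\|\mu\|_{\rm hs}=\sup_{a,b}|\mu(H_{a,b})|,\qquad \|\mu\|_{\rm en}^2=\mathbb E_{a,b}\,\mu(H_{a,b})^2 ,$$
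where $(a,b)$ is uniform on $\mathbb S^{d-1}\times[-1,1]$. The first is the **halfspace (perceptron) discrepancy**. The second is a multiple of the **energy distance**.

A norm $\|\cdot\|_*$ is *admissible* if $\|\cdot\|_{\rm en}\le\|\cdot\|_*\le\|\cdot\|_{\rm hs}$. For $\xi\ge0$, a density $\hat f\in\mathcal G$ is a **$\xi$-minimizer** if
$$\|\hat f-P_n\|_*\le\inf_{g\in\mathcal G}\|g-P_n\|_*+\xi .$$
Exact minimizers exist because $\mathcal G$ is compact in $L^1$. Throughout, we write
$$\gamma=\frac{d+1}2,\qquad N_*=n^{1/(2\beta+d)},\qquad \xi_n=(nN_*)^{-1/2}=N_*^{-(\beta+\gamma)} .$$

## 4 Statistical guarantees for single-neuron discriminators

We state the upper bound first, then the matching lower bound, and then the approximation result on which both rest. Appendix A contains the proofs.

### 4.1 Guarantees for minimizers

**Theorem 1.** *Let Assumption 1 hold and let $0\le\alpha\le(d-1)/2$. If the estimator $\hat f$ is a $\xi$-minimizer for an admissible norm, then*
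$$\mathbb E\|\hat f-f\|_{-\alpha}\le C\Big(n^{-\frac{\beta+\alpha}{2\beta+d}}+\xi^{\frac{2(\beta+\alpha)}{2\beta+d+1}}\Big).$$

For densities on $B$, Cauchy–Schwarz gives $\mathrm{TV}(g,f)\le C\|g-f\|_0$. Also $W_1(g,f)\le C\|g-f\|_{-1}$, since a 1-Lipschitz function on $B$ that vanishes at the origin extends to a function of bounded $H^1$ norm.

**Corollary 1.** *Under the assumptions of Theorem 1, if $\xi\le\xi_n$, then*
$$\mathbb E\,\mathrm{TV}(\hat f,f)\le Cn^{-\frac{\beta}{2\beta+d}},\qquad\text{and, for } d\ge3,\qquad \mathbb E\,W_1(\hat f,f)\le Cn^{-\frac{\beta+1}{2\beta+d}} .$$

Both rates are minimax optimal (Tsybakov, 2009; Niles-Weed and Berthet, 2022). The discriminator depends on neither $n$ nor $\beta$.

### 4.2 The cost of inexact training

The tolerance $\xi_n$ is polynomially smaller than the sampling noise $n^{-1/2}$. The next result shows that it cannot be relaxed.

**Theorem 2.** *There is a smooth $f\in\mathcal G$ with the following property. For every admissible norm and every $\xi\in[C\xi_n,1]$, with probability at least $1-C/n$ some $\xi$-minimizer $\hat f$ satisfies*
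$$\mathrm{TV}(\hat f,f)\ge c\,\xi^{\frac{2\beta}{2\beta+d+1}} .$$

Combined with Theorem 1 and the minimax lower bound, this shows that for $0\le\xi\le1$ the worst-case total variation risk of $\xi$-minimizers has order
$$n^{-\frac{\beta}{2\beta+d}}+\xi^{\frac{2\beta}{2\beta+d+1}} .$$
The rate of Gerber et al. (2023) is the case $\xi=n^{-1/2}$.

### 4.3 Fitting the sample below the noise level

**Proposition 1.** *Let Assumption 1 hold and fix $\delta>0$. There is a constant $A$ such that, with probability at least $1-C/n$, for every power of two $N\in[n^\delta,N_*]$ there is a probability density $g_N$ with*
$$\tfrac12f\le g_N\le\tfrac32f,\qquad \|g_N-f\|_\beta\le A\,(N/N_*)^{\beta+d/2},\qquad \|g_N-P_n\|_{\rm hs}\le A\,(nN)^{-1/2}.$$

**Proof sketch.** We reweight $f$ so that it matches the sample on cells of side $1/N$. The remaining error on a halfspace comes from a slab of width $O(1/N)$, so its standard deviation is $O((nN)^{-1/2})$. A union bound over halfspaces would cost a factor $\sqrt{\log n}$. We remove this factor by correcting the rare large errors at finer scales, and duality shows that these corrections have small Sobolev norm.

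The density $g_N$ may lie outside $\mathcal G$. However, the Sobolev ball is uniformly convex, so $(\hat f+g_N)/2$ lies in $\mathcal G$ for a value of $N$ determined by $\|\hat f-f\|_\beta$. Comparing $\hat f$ with this midpoint bounds its training loss, and Theorem 1 follows by interpolation.

## 5 Conclusions and discussion

A discriminator made of one threshold neuron suffices for minimax estimation of smooth densities. The extra dimension in the earlier rate is the cost of stopping the optimization at the noise level. The guarantee extends to any generator family inside $\mathcal G$ that is $\xi_n$-dense in halfspace discrepancy, since its minimizers are $\xi_n$-minimizers.

Our proof does not cover targets with $\beta\le1/2$ and unbounded marginals. The results are also purely statistical. Whether gradient methods can reach the accuracy $\xi_n$ efficiently remains open.

## A Proofs of Section 4

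We first derive the two theorems from Proposition 1, and then prove the proposition. By enlarging constants, we may assume that $n$ is large.

### A.1 Proof of Theorem 1

Set
$$\rho=\|\hat f-f\|_\beta\le2L,\qquad \Delta=\|\hat f-P_n\|_*,\qquad \theta=\frac{\beta+\alpha}{\beta+\gamma}\in(0,1).$$
We may assume $\rho>0$.

**Step 1: interpolation.** Let $\mu$ be a signed measure on $B$ of mass zero. The function $b\mapsto\mu(H_{a,b})$ is supported in $[-1,1]$ and has Fourier transform $t\mapsto\mathcal F\mu(ta)/(it)$. Plancherel's theorem and polar coordinates give
$$\|\mu\|_{\rm en}^2=c_d\int|\mathcal F\mu(\omega)|^2|\omega|^{-2\gamma}\,d\omega .$$

Split the frequencies of $\hat f-f$ at a radius $M\in(0,N_*]$. On the low frequencies, write $\hat f-f=(\hat f-P_n)+Z$. Then
$$\|\hat f-f\|_{-\alpha}\le M^{-\beta-\alpha}\rho+CM^{\gamma-\alpha}\Delta+W,\qquad W^2=\int_{|\omega|\le N_*}\frac{|\mathcal FZ(\omega)|^2}{(1+|\omega|^2)^{\alpha}}\,d\omega .$$
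Since $\mathbb E|\mathcal FZ(\omega)|^2\le1/n$ and $\alpha<d/2$, we have $\mathbb EW\le CN_*^{-\beta-\alpha}=C\xi_n^\theta$. Choosing $M=\min\{N_*,(\rho/\Delta)^{1/(\beta+\gamma)}\}$ yields
$$\|\hat f-f\|_{-\alpha}\le C\rho^{1-\theta}\Delta^\theta+C\xi_n^\theta+W. \tag{1}$$

**Step 2: the training loss.** Define
$$\kappa=1-\theta-\frac{\theta}{\beta+d/2}=\frac1{\beta+\gamma}\Big(\gamma-\alpha-\frac{\beta+\alpha}{\beta+d/2}\Big).$$
This is positive because $\gamma-\alpha\ge1$ and $\alpha<d/2$.

Take $\delta=\min\{\kappa/8,\,1/(4\beta+2d)\}$. We work on the event where Proposition 1 holds and $\|Z\|_{\rm hs}\le C\sqrt{\log n/n}$. By the Vapnik–Chervonenkis inequality, this event has probability at least $1-C/n$.

Define $t\in(0,N_*]$ by $(t/N_*)^{\beta+d/2}=\rho^2/(4L\max\{A,L\})$. Substitution gives
$$\rho^{1-\theta}(nt)^{-\theta/2}=C\xi_n^\theta\rho^\kappa. \tag{2}$$

Suppose first that $t\ge2n^\delta$, and choose a power of two $N\in(t/2,t]$. Then $\|g_N-f\|_\beta\le\rho^2/(4L)$. By the parallelogram law,
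$$\Big\|\frac{\hat f+f}2\Big\|_\beta\le\sqrt{L^2-\rho^2/4}\le L-\frac{\rho^2}{8L}.$$
Hence $(\hat f+g_N)/2\in\mathcal G$. Since $\hat f$ is a $\xi$-minimizer,
$$\Delta\le\tfrac12\Delta+\tfrac12\|g_N-P_n\|_{\rm hs}+\xi,\qquad\text{so}\qquad \Delta\le C(nt)^{-1/2}+2\xi .$$
Together with (2), this gives $\rho^{1-\theta}\Delta^\theta\le C(\xi_n^\theta+\xi^\theta)$.

Suppose now that $t<2n^\delta$. The definitions of $t$ and $\delta$ then give $\rho\le Cn^{-1/8}$. Comparing $\hat f$ with $f\in\mathcal G$,
$$\Delta\le\|Z\|_{\rm hs}+\xi\le C(n^\delta\log n)^{1/2}(nt)^{-1/2}+\xi .$$
Since $\rho^\kappa(n^\delta\log n)^{\theta/2}\le C$, equation (2) gives the same bound on $\rho^{1-\theta}\Delta^\theta$.

Insert this bound in (1) and take expectations. Outside our event the error is at most $2L$, which contributes $C/n\le C\xi_n^\theta$. ∎

### A.2 Proof of Theorem 2

**Lemma 1.** *For every ball $D\subset B$ and $M\ge1$ there is a function $v_M$ supported in $D$ with $|v_M|\le1$, $\int v_M=0$ and*
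$$\int|v_M|\ge c,\qquad\|v_M\|_\beta\le CM^\beta,\qquad\|v_M\|_{\rm hs}\le CM^{-\gamma}.$$
*The constants may depend on $D$.*

*Proof.* Center the coordinates at $D$, and let $r_0$ be its radius. Fix a nonzero smooth $\chi:\mathbb R\to[0,1]$ supported in $(r_0/2,r_0)$. Put $v_M(x)=\chi(|x|)\cos(M|x|+\vartheta)$, with the phase $\vartheta$ chosen so that $\int v_M=0$.

The $L^1$ norm is positive and continuous in $(M,\vartheta)$, and it has a positive limit as $M\to\infty$, uniformly in $\vartheta$. The Sobolev bound follows by differentiation for integer orders, and by interpolation otherwise.

For the last bound, symmetry and $\int v_M=0$ reduce the problem to halfspaces $\{x_1>b\}$ with $0\le b\le r_0$. For $u\ge0$, the cap $\{a\in\mathbb S^{d-1}:a_1>u\}$ has area $(1-u)_+^{\gamma-1}S(u)$ with $S$ smooth. For $d=1$ we read $(\cdot)_+^0$ as an indicator and take $S=1$. For $d\ge2$,
$$S(u)=c\int_0^1\big(s(2-(1-u)s)\big)^{(d-3)/2}ds .$$
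In polar coordinates we therefore obtain
$$\int_{x_1>b}v_M=\int(t-b)_+^{\gamma-1}G_b(t)\cos(Mt+\vartheta)\,dt ,$$
where $G_b$ is supported in $(r_0/2,r_0)$ and has derivatives bounded uniformly in $b$.

Split this integral with a smooth cutoff at $t-b\asymp1/M$. The near part is $O(M^{-\gamma})$. After $j>\gamma$ integrations by parts, the far part is at most $CM^{-j}\int_{1/M}^\infty u^{\gamma-1-j}du=O(M^{-\gamma})$. ∎

*Proof of Theorem 2.* Take a density in $\mathcal G$ of norm less than $L$, contract its support slightly, and mollify. This gives a smooth $f\in\mathcal G$ with $\sigma:=L-\|f\|_\beta>0$. It satisfies Assumption 1 and is bounded below on some ball $D$.

Apply Proposition 1 with $\delta=1/(4\beta+2d)$. Choose $N\asymp N_*$ small enough that $\|g_N-f\|_\beta\le\sigma/2$. Then $\|g_N-P_n\|_{\rm hs}\le C'\xi_n$ for a constant $C'$.

Let $M=\xi^{-1/(\beta+\gamma)}$ and $v=c'M^{-\beta}v_M$. For a small constant $c'$, we have $|v|\le f/2$, $\|v\|_\beta\le\sigma/2$ and $\|v\|_{\rm hs}\le\xi/2$. Thus both $g_N+v$ and $g_N-v$ belong to $\mathcal G$.

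If $\xi\ge2C'\xi_n$, both have training loss at most $\xi$, so both are $\xi$-minimizers. One of them is at $L^1$ distance at least $\int|v|\ge c\,\xi^{\beta/(\beta+\gamma)}$ from $f$. ∎

### A.3 Local reweighting of the target

Let $\phi$ be the tensor-product cardinal B-spline with support $[0,m]^d$, where $m$ is large enough that $\phi\in C^{\lceil\beta\rceil+1}$. For $\lambda\in\{1,2,4,\dots\}$, let $\mathcal C_\lambda$ index those translates $\phi_c=\phi(\lambda\,\cdot-j)$, $j\in\mathbb Z^d$, for which $p_c:=P\phi_c>0$. We call these *cells*. Let $\mathcal C_{1/2}$ consist of a single cell with $\phi_c\equiv1$.

We have $|\mathcal C_\lambda|\le C\lambda^d$. Outside a fixed $P$-null set, the partition of unity and refinement identities for B-splines read
$$\sum_{c\in\mathcal C_\lambda}\phi_c=1,\qquad\phi_{c'}=\sum_{c\in\mathcal C_\lambda}\pi_{c'c}\,\phi_c\quad(c'\in\mathcal C_{\lambda/2}).$$
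Here $\pi_{c'c}\ge0$ and $\sum_{c'}\pi_{c'c}=1$. Each $c'$ has boundedly many $c$ with $\pi_{c'c}>0$, and their supports lie in that of $\phi_{c'}$.

Define $T_\lambda\psi=\sum_{c\in\mathcal C_\lambda}\phi_c\,P(\phi_c\psi)/p_c$. This operator is positive, fixes constants and preserves $P$-integrals. For $\lambda\ge1$,
$$T_\lambda\psi-T_{\lambda/2}\psi=\sum_{c\in\mathcal C_\lambda}e_c(\psi)\phi_c,\qquad e_c(\psi)=\frac{P(\phi_c\psi)}{p_c}-\sum_{c'}\pi_{c'c}\frac{P(\phi_{c'}\psi)}{p_{c'}} .$$
Jensen's inequality, applied to each of the two terms, gives
$$\sum_{c\in\mathcal C_\lambda}p_c\,e_c(\psi)^2\le4P\psi^2. \tag{3}$$

For a halfspace $H$, write $e_c(H)=e_c(\mathbf 1_H)\in[-1,1]$. This coefficient vanishes unless the support of $\phi_c$ is within $C/\lambda$ of $\partial H$. Hence at most $C\lambda^{d-1}$ of the coefficients are nonzero, and Assumption 1 gives
$$\sum_{c\in\mathcal C_\lambda}p_c\,e_c(H)^2\le C/\lambda. \tag{4}$$

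**Lemma 2.** *Let $\lambda\ge1$ and let $y\in\mathbb R^{\mathcal C_\lambda}$ satisfy $|y_c|\le\eta p_c$ for all $c$. There is a function $w$ such that $|w|\le2\eta f$, $\int w\psi=\sum_cy_ce_c(\psi)$ for all bounded $\psi$, and*
$$\|w\|_\beta\le C\big(\eta+\lambda^{\beta+d/2}|y|_2\big).$$
*In particular, $\int w=0$.*

*Proof.* Put $y'_{c'}=\sum_c\pi_{c'c}y_c$. Then $|y'_{c'}|\le\eta p_{c'}$ and $|y'|_2\le C|y|_2$. Define
$$w=f\sum_c\frac{y_c}{p_c}\phi_c-f\sum_{c'}\frac{y'_{c'}}{p_{c'}}\phi_{c'} .$$
The first two properties are immediate. We prove the Sobolev bound for the first sum. The second sum is treated identically when $\lambda\ge2$, and has norm at most $\eta L$ when $\lambda=1$.

Let $Q=(-1,m+1)^d$, and let $|\cdot|_{\beta,Q}$ be the Sobolev–Slobodeckij seminorm of order $\beta$. Every $F\in H^\beta(Q)$ is within $C|F|_{\beta,Q}$, in $H^\beta(Q)$, of a polynomial of degree less than $\beta$ (Dupont and Scott, 1980). The map $F\mapsto\int|F|\phi$ is a norm on these polynomials. Therefore
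$$\|F\phi\|_\beta\le C\|F\|_{H^\beta(Q)}\le C\Big(|F|_{\beta,Q}+\int|F|\phi\Big).$$

Next, functions $F_j$ supported in $j+[0,m]^d$ satisfy $\|\sum_jF_j\|_\beta^2\le C\sum_j\|F_j\|_\beta^2$. To see this, take a smooth cutoff $\zeta$ equal to one on $[0,m]^d$. By bounded overlap, the map $(F_j)\mapsto\sum_jF_j\,\zeta(\cdot-j)$ is bounded from $\ell^2(H^k)$ to $H^k$ for integers $k\ge0$. Interpolation gives the claim.

Apply these two facts to $F=f(\cdot/\lambda)$. Since $f\ge0$, we have $\int|F|\,\phi(\cdot-j)=\lambda^dp_c$ for the corresponding cell. Also $\sum_j|F|^2_{\beta,j+Q}\le C\lambda^{d-2\beta}L^2$. Scaling back,
$$\Big\|f\sum_c\frac{y_c}{p_c}\phi_c\Big\|_\beta^2\le C\lambda^{2\beta-d}\big(\eta^2\lambda^{d-2\beta}L^2+\lambda^{2d}|y|_2^2\big).\qquad∎$$

### A.4 Proof of Proposition 1

Fix a power of two $N\in[n^\delta,N_*]$, and set
$$\ell=\log n,\qquad R=\frac{N^{\beta+d/2}}{\sqrt n}\le1,\qquad\eta=\frac R{8\ell},\qquad\tau=\frac{\ell^2}{n\eta^2}=64\,\ell^4N^{-2\beta-d}.$$
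Let $\Lambda$ be the power of two in $[N\ell,2N\ell)$. We use the scales $1\le\lambda\le\Lambda$, of which there are at most $2\ell$. Because $N\ge n^\delta$, every fixed positive power of $N$ dominates every fixed power of $\ell$.

Below, "with high probability" means with failure probability at most $Cn^{-2}$. We intersect only polylogarithmically many such events, including over the choice of $N$.

Write $z_c=Z\phi_c$. Call a cell *heavy* if $p_c\ge\tau$, and *light* otherwise. For a heavy cell, Bernstein's inequality gives $\mathbb P(|z_c|>\eta p_c)\le2e^{-\ell^2/3}$. Hence the event
$$\mathcal E=\{|z_c|\le\eta p_c\text{ for all heavy cells at scales }1\le\lambda\le\Lambda\}$$
holds with high probability.

For a set $S$ of heavy cells at one scale and $r>0$, define on $\mathbb R^S$
$$|v|_p^2=\sum_cp_cv_c^2,\qquad\mathcal Y=\Big\{y:|y_c|\le\eta p_c,\ \sum_c\frac{y_c^2}{p_c}\le r^2\Big\},\qquad h(v)=\max_{y\in\mathcal Y}\langle y,v\rangle .$$
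The function $h$ is subadditive and satisfies $h(v)\le r|v|_p$.

**Lemma 3.** *For each fixed $v\in\mathbb R^S$, we have $\mathbb P\big(\mathcal E\cap\{\langle z,v\rangle>h(v)\}\big)\le e^{-nr^2/4}$.*

*Proof.* If $\eta^2\sum_{v_c\ne0}p_c\le r^2$, then $y_c=\eta p_c\operatorname{sign}(v_c)$ defines an element of $\mathcal Y$, and $\langle z,v\rangle\le\langle y,v\rangle$ on $\mathcal E$.

Otherwise, let $u$ be the vector $tv$ clipped coordinatewise to $[-\eta,\eta]$, with $t>0$ chosen so that $|u|_p=r$. Then $y=(p_cu_c)_c$ belongs to $\mathcal Y$. Wherever $tv_c\neq u_c$, we have $y_c=\eta p_c\operatorname{sign}(tv_c-u_c)$. Thus, on $\mathcal E$,
$$\langle z,tv-u\rangle\le\langle y,tv-u\rangle .$$
The event in question therefore implies $\langle z,u\rangle>\langle y,u\rangle=r^2$. Now $\langle z,u\rangle=Z\psi$ for $\psi=\sum_cu_c\phi_c$, and this function satisfies $|\psi|\le\eta\le1/2$ and $P\psi^2\le r^2$. Bernstein's inequality gives the stated bound. ∎

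**Lemma 4.** *For a fixed nonempty set $S$ of heavy cells at one scale, with high probability*
$$\sum_{c\in S}z_c^2\le\frac Cn\Big(\sum_{c\in S}p_c+\ell\max_{c\in S}p_c\Big).$$

*Proof.* Split $S$ into the classes $S_j=\{c\in S:2^{-j-1}<p_c\le2^{-j}\}$. At most $C\ell$ of them are nonempty, since $\tau\ge1/n$. For each nonempty class, apply Lemma 3 with $r^2=C(|S_j|+\ell)/n$ to a $1/2$-net of the $|\cdot|_p$ unit sphere of size at most $5^{|S_j|}$. This gives $\sum_{c\in S_j}z_c^2/p_c\le4r^2$. Multiply by $2^{-j}$ and sum over the nonempty classes. ∎

We also need nets of halfspaces. On $B$, every halfspace agrees with one whose parameters lie in $\mathbb S^{d-1}\times[-2,2]$. For $\nu\ge1$, fix a maximal $1/\nu$-separated set of such parameters. It has at most $C\nu^d$ elements. Let $H_\nu$ be the element nearest to $H$. On $B$, the sets $H$ and $H_\nu$ differ only within distance $C/\nu$ of $\partial H_\nu$, so $P(H\triangle H_\nu)\le C/\nu$. By separation, the pair $(H_\nu,H_{2\nu})$ takes at most $C\nu^d$ values.

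The next lemma removes the logarithmic factor. Put $q=2\beta+d+2$.

**Lemma 5.** *Let $N<\lambda\le\Lambda$ and $s=\lambda/N$, and let $S$ be a fixed set of heavy cells in $\mathcal C_\lambda$. With high probability there is $y\in\mathbb R^S$ such that $|y_c|\le\eta p_c$ and*
$$\sum_{c\in S}\frac{y_c^2}{p_c}\le\frac{CN^d}{n}\,s^{-(2\beta+q+2)},\qquad\sup_H\Big|\sum_{c\in S}(z_c-y_c)e_c(H)\Big|\le C\sqrt{\frac{\log s}{n\lambda}} .$$

*Proof.* Let $k=\lceil N^ds^{-(2\beta+q+3)}\rceil$. Since $2\le s\le2\ell$, we have $k\ge\ell^3$ for large $n$.

Write $v(H)=(e_c(H))_{c\in S}$ and $I=\lceil2\log_2n\rceil$. Decompose
$$v(H)=v(H_\lambda)+\sum_{i=1}^I\big(v(H_{2^i\lambda})-v(H_{2^{i-1}\lambda})\big)+\tilde v(H).$$
For $0\le i\le I$, let $\mathcal V_i$ consist of all possible values of the $i$th term, together with their negatives. By (3) and (4),
$$|\mathcal V_i|\le C(2^i\lambda)^d,\qquad\max_{v\in\mathcal V_i}|v|_p^2\le\frac C{2^i\lambda},\qquad|\tilde v(H)|_p\le\frac Cn .$$

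Set $k_i=\lceil k2^{-i/2}\rceil$. Let $\mathcal A$ be the set of sums $\sum_i\bar v_i$, where $\bar v_i$ is an average of $k_i$ elements of $\mathcal V_i$, with repetitions allowed. Counting multisets gives
$$\log|\mathcal A|\le\sum_{i=0}^Ik_i\log\Big(e+\frac{e|\mathcal V_i|}{k_i}\Big)\le C\sum_{i=0}^I(k2^{-i/2}+1)(i+\log s)\le Ck\log s .$$
Choose $r^2=C_1k\log s/n$, with the constant $C_1$ large enough that $nr^2/4\ge\log|\mathcal A|+k$. By Lemma 3, with high probability $\mathcal E$ holds and $\langle z,V\rangle\le h(V)$ for all $V\in\mathcal A$. Fix such a sample.

Let $v$ belong to the compact, convex, symmetric set $\mathcal K=\sum_i\operatorname{conv}\mathcal V_i$. For each $i$, draw $k_i$ independent elements of $\mathcal V_i$ according to the convex weights representing $v$, and average them. Summing over $i$ gives a random $V\in\mathcal A$ with
$$\mathbb EV=v,\qquad\mathbb E|V-v|_p^2\le\sum_i\frac C{2^i\lambda k_i}\le\frac C{\lambda k}.$$
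Taking expectations over $V$ only,
$$\langle z,v\rangle=\mathbb E\langle z,V\rangle\le\mathbb Eh(V)\le h(v)+\frac{Cr}{\sqrt{\lambda k}} .$$
The minimax theorem now gives
$$\min_{y\in\mathcal Y}\max_{v\in\mathcal K}\langle z-y,v\rangle=\max_{v\in\mathcal K}\big(\langle z,v\rangle-h(v)\big)\le C\sqrt{\frac{\log s}{n\lambda}} .$$

Take a minimizer $y$. Its size bounds follow from $y\in\mathcal Y$ and $\log s\le s$. For every $H$ we have $\pm(v(H)-\tilde v(H))\in\mathcal K$, and $|\langle z-y,\tilde v(H)\rangle|\le2\eta|\tilde v(H)|_p\le C/n$. Since $\lambda\le n$, this proves the last bound. ∎

*Proof of Proposition 1.* We choose a vector $y^\lambda\in\mathbb R^{\mathcal C_\lambda}$ at each scale. Put $s=\max\{1,\lambda/N\}$. Call a heavy cell *regular* if $\lambda>N$ and $\lambda^dp_c\le s^q$, and call it *exact* otherwise. Define $y^\lambda$ as follows:

- on light cells, $y_c^\lambda=0$;
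- on exact cells, $y_c^\lambda=z_c$;
- on regular cells, $y^\lambda$ is the vector from Lemma 5.

On $\mathcal E$, every coordinate satisfies $|y^\lambda_c|\le\eta p_c$. Let $w_\lambda$ be the function given by Lemma 2, and set
$$g_N=f+\sum_{1\le\lambda\le\Lambda}w_\lambda .$$
Then $\int g_N=1$ and $|g_N-f|\le4\ell\eta f\le f/2$.

**The Sobolev norm.** Cauchy–Schwarz gives $p_c^2\le\lambda^{-d}\int f^2\phi_c$, so $\sum_c\lambda^dp_c^2\le L^2$. It follows that $\max_cp_c\le L\lambda^{-d/2}$, and that the exact cells have total mass at most $Cs^{-q}$. Lemma 4 gives
$$\lambda^{2\beta+d}\sum_{c\text{ exact}}z_c^2\le CR^2(\lambda/N)^{2\beta+d}s^{-q}+\frac{C\ell\,\lambda^{2\beta+d/2}}n .$$
On regular cells $p_c\le s^q\lambda^{-d}$, so Lemma 5 gives
$$\lambda^{2\beta+d}\sum_{c\text{ regular}}(y^\lambda_c)^2\le CR^2s^{-2}.$$
Summing the bounds of Lemma 2 over the dyadic scales,
$$\|g_N-f\|_\beta\le C\ell\eta+CR\sum_{\lambda\le N}\Big(\frac\lambda N\Big)^{\beta+d/2}+CR\sum_{\lambda>N}\frac N\lambda+C\sqrt{\frac\ell n}\,\Lambda^{\beta+d/4}\le CR .$$
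Here the last term is at most $CR\,\ell^CN^{-d/4}$. Since $R=(N/N_*)^{\beta+d/2}$, this is the required bound.

**The discrepancy.** Define the remainder
$$G_H=\mathbf 1_H-T_\Lambda\mathbf 1_H+\sum_{1\le\lambda\le\Lambda}\ \sum_{c\in\mathcal C_\lambda\text{ light}}e_c(H)\phi_c .$$
The function $T_{1/2}\mathbf 1_H$ is constant, so $Z$ annihilates it. Telescoping gives
$$Z(H)=\sum_\lambda\sum_{c\in\mathcal C_\lambda\text{ heavy}}z_ce_c(H)+ZG_H .$$
Subtracting $\sum_\lambda\int_Hw_\lambda$, the exact cells cancel and we obtain
$$(P_n-g_N)(H)=\sum_{N<\lambda\le\Lambda}\ \sum_{c\in\mathcal C_\lambda\text{ regular}}(z_c-y_c^\lambda)e_c(H)+ZG_H. \tag{5}$$
By Lemma 5, the double sum is bounded in absolute value, uniformly in $H$, by
$$\frac C{\sqrt{nN}}\sum_{j\ge1}\sqrt{j2^{-j}}\le\frac C{\sqrt{nN}} .$$

It remains to bound $ZG_H$. We have $|G_H|\le C\ell$. The function $\mathbf 1_H-T_\Lambda\mathbf 1_H$ is bounded by one and vanishes $P$-almost everywhere outside a slab of width $C/\Lambda$. At scale $\lambda$, at most $C\lambda^{d-1}$ light cells contribute, each of mass less than $\tau$. Since $\ell^2\Lambda^d\tau\le1$ for large $n$,
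$$(PG_H^2)^{1/2}\le C\Lambda^{-1/2}+C\ell(\Lambda^{d-1}\tau)^{1/2}\le C\Lambda^{-1/2}.$$
Apply Bernstein's inequality on the net with $\nu=n$. With high probability, all of its elements satisfy
$$|ZG_{H_n}|\le C\sqrt{\frac\ell{n\Lambda}}+\frac{C\ell^2}n .$$

To pass to a general $H$, let $\Sigma$ be the slab of width $C/n$ around $\partial H_n$ that contains $(H\triangle H_n)\cap B$. Positivity of the operators $T_\lambda$ gives
$$|G_H-G_{H_n}|\le U:=\mathbf 1_\Sigma+T_\Lambda\mathbf 1_\Sigma+\sum_{1\le\lambda\le\Lambda}(T_\lambda\mathbf 1_\Sigma+T_{\lambda/2}\mathbf 1_\Sigma).$$
The function $U$ depends only on $H_n$, and satisfies $0\le U\le C\ell$ and $PU\le C\ell/n$. By Bernstein's inequality and a union bound, with high probability $P_nU\le C\ell^2/n$ for every element of the net. Therefore
$$\sup_H|ZG_H|\le C\sqrt{\frac\ell{n\Lambda}}+\frac{C\ell^2}n\le\frac C{\sqrt{nN}},$$
where we used $\Lambda\ge N\ell$ and $N\le n^{1/(2\beta+d)}$ with $2\beta+d>1$.

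Together with (5), this gives $\|g_N-P_n\|_{\rm hs}\le C(nN)^{-1/2}$. A union bound over the scales and over $N$ completes the proof. ∎
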